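# FINITE-VALUED WHITE NOISES ARE DEFORMABLE TEMPLATES UP TO A BOUNDED POSITION ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pattern classification distinguishes deformable templates from stationary textures. For white noises taking finitely many values, this distinction disappears when sample positions are compared up to a bounded error. In any dimension, almost all realizations are then elastic deformations of one signal. The displacement gradient can be arbitrarily small, with an error bound that depends on it. For two laws on the same values, we compute the critical gradient and the critical growth exponent of the displacement. It follows that independent Poisson processes in $\mathbf R^d$ are roughly isometric, which was known for $d=1$.

## 1. INTRODUCTION

Two models describe the variability within a class of signals. A deformable template [2] is a fixed signal observed through elastic deformations, and a texture is a stationary process. Recursive interferometry [1], later called scattering [3], was designed for both. They are analyzed separately in [1], on the grounds that the realizations of a texture cannot be produced by deforming one signal. The example is a pair of white noises with Bernoulli supports. Knowing when this premise holds tells us what an elastic deformation can erase from a texture. For white noises and small deformations it holds in mean square. We show that it fails when level sets are compared over the whole space, up to a bounded distance.

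The difficulty is that a white noise has holes of all sizes and shapes, as well as arbitrarily rare arrangements of holes. Each of them, in either signal, must find a counterpart in the other. This is a strong form of a question in probability. Two metric spaces are roughly isometric if some map preserves distances up to multiplicative and additive constants, and its image comes within a bounded distance of every point. Following a question of Abért, Szegedy asked whether two independent Bernoulli subsets of a lattice are roughly isometric, and Benjamini raised the same problem for $\mathbf Z^d$; see Peled [4]. Basu and Sly [5] solved it for $d=1$, with a large multiplicative constant. In higher dimensions, Basu, Sidoravicius and Sly [6] constructed one-sided Lipschitz embeddings. Recent work is discussed in [7]. To our knowledge, rough isometry was open for all $d\ge2$, and constants close to 1 were not known even for $d=1$.

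This paper solves the problem in all dimensions, with the optimal distortion. Section 2 states the results, including a uniform estimate for interference representations. Section 3 organizes rare configurations into trees, Section 4 builds the deformation from coarse to fine scales, and Section 5 derives the theorems. The multiscale strategy comes from Gács [8] and from [5, 6]. From [5] we take two ideas: a defect should be rarer than its counterparts, and a good region should serve all mild defects. Our additions are to contract defects of both signals by homotheties, to encode them by short trees so that almost all translations can be exploited, and to control boundaries with the local lemma.

## 2. ELASTIC MATCHING

An elastic deformation is written $D_\tau f(x)=f(x-\tau(x))$. We denote by $\|\nabla\tau\|_\infty$ the Euclidean Lipschitz constant of $\tau$, which is within a factor $\sqrt d$ of the norm used in [1]. If it is less than 1, then $T(x)=x-\tau(x)$ is a bi-Lipschitz homeomorphism of $\mathbf R^d$. We put $T_1=T$ and $T_2=T^{-1}$. For $i\in\{1,2\}$, the other index is $i'$.

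### 2.1 Level Sets of White Noises

Throughout, $F_1$ and $F_2$ are independent white noises on $\mathbf Z^d$, each with independent and identically distributed samples. They take the same finite set of at least two values, each with positive probability. Their laws may differ.

We say that $\tau$ *matches* $f_1$ to $f_2$ *with error* $R$ if, for every value $v\ne0$, the sets
$$T(\{n:f_1[n]=v\})\quad\text{and}\quad\{n:f_2[n]=v\}$$
are at Hausdorff distance at most $R$. The value 0 is a background. To match it as well, it suffices to rename it.

Let $S$ range over the nonempty sets of nonzero values, other than the set of all values. Put $\nu_i(S)=-\log\mathrm{Prob}\{F_i[0]\notin S\}$ and
$$\gamma^*(\epsilon)=\max_S\ \max\left\{(1-\epsilon)^d\,\frac{\nu_2(S)}{\nu_1(S)},\ (1+\epsilon)^{-d}\,\frac{\nu_1(S)}{\nu_2(S)}\right\}.$$

**Theorem 1** *Let $d\ge1$ and $0<\epsilon<1$.*

*(i) If $\gamma^*(\epsilon)<\gamma<1$, there are a constant $R$ and sets $\Omega_i$ with $\mathrm{Prob}\{F_i\in\Omega_i\}=1$, such that every $f_1\in\Omega_1$ is matched to every $f_2\in\Omega_2$ with error $R$ by some $\tau$ satisfying*
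$$\|\nabla\tau\|_\infty\le\epsilon,\qquad \tau(x)=O(|x|^\gamma)\ \text{ as }|x|\to\infty.\tag{1}$$

*(ii) If $0<\gamma\le1$ and $\gamma<\gamma^*(\epsilon)$, then almost surely no $\tau$ satisfying (1) matches $F_1$ to $F_2$ with a finite error.*

Every Lipschitz $\tau$ is $O(|x|)$. Among gradients $\epsilon<1$, matching is therefore possible above, and impossible below, the critical value
$$\epsilon^*=\max_S\left|1-\big(\nu_1(S)/\nu_2(S)\big)^{1/d}\right|.$$
For the supports of the two noises of [1], which vanish with probabilities $p_1$ and $p_2$, it equals $|1-(\log p_1/\log p_2)^{1/d}|$.

If the laws are equal then $\epsilon^*=0$. Intersecting over rational $\epsilon$ and $\gamma$ gives a set of realizations of probability one, any member of which is a template for all the others, for every $\epsilon$. The optimal growth exponent of $\tau$ is $(1+\epsilon)^{-d}$. This relates the amplitude and the gradient of $\tau$, the two quantities in the stability bound of [1].

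**Corollary 1** *Let $X$ and $Y$ be independent homogeneous Poisson processes in $\mathbf R^d$ with the same intensity. For every $0<\epsilon<1$ there is a constant $C$ such that, almost surely, some map $\varphi:X\to Y$ satisfies*
$$(1-\epsilon)|x-x'|-C\le|\varphi(x)-\varphi(x')|\le(1+\epsilon)|x-x'|+C$$
*and has a $C$-dense image in $Y$. Independent Poisson processes of any positive intensities, and Bernoulli subsets of $\mathbf Z^d$ of any densities in $(0,1)$, are almost surely roughly isometric for the Euclidean distance.*

We do not treat the critical cases or correlated textures, and a matching need not be a bijection between samples.

### 2.2 Interference Representations

Extend signals to $\mathbf R^d$ as constants on unit cubes. Fix finitely many cascades
$$U_\alpha f=|\cdots|f\star\psi^1|\cdots\star\psi^p|$$
of integrable wavelets. As in [1], average them with an integrable window $\psi_{J,0}(x)=2^{-dJ}\psi_0(2^{-J}x)$, which gives $I_Jf(\cdot,\alpha)=U_\alpha f\star\psi_{J,0}$.

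Two independent realizations display every pair of finite configurations at some common position. The uniform distance between their representations is thus as large as it can be. A small deformation removes this discrepancy everywhere at once.

**Theorem 2** *Let $F$ be a finite-valued white noise and let $\epsilon,\kappa>0$. There are $J_0$ and a set $\Omega$ of probability one such that, for all $f_1,f_2\in\Omega$, some $\tau$ with $\|\nabla\tau\|_\infty\le\epsilon$ satisfies*
$$\|I_Jf_1(\cdot,\alpha)-D_\tau I_Jf_2(\cdot,\alpha)\|_\infty\le\kappa$$
*for all $J\ge J_0$ and all $\alpha$ in the fixed finite family.*

Neither theorem approximates $F$ itself in mean square, and a standard entropy argument rules this out for small $\epsilon$. Let $F$ be centered and let $f$ be bounded and Lipschitz. The $\epsilon$-Lipschitz maps on $[0,N]^d$ with $|\tau(0)|\le N$ have an $\eta$-net of log-cardinality $C(\epsilon N/\eta)^d+o(N^d)$. By Hoeffding's inequality, the asymptotic correlation per sample between $F$ and any $D_\tau f$ is almost surely at most $C(\epsilon/\eta)^{d/2}+C\eta$. The best $\eta$ gives $O(\epsilon^{d/(d+2)})$.

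### 2.3 Labelled Cubes

Both theorems follow from one construction. Cubes are half-open and parallel to the axes. Let $\Lambda$ be a finite set of labels with a neutral element $*$. Two rules apply to the restriction of a signal to a cube. The first gives it one label, and the second says which labels it *shows*. We suppose that there are rates $0<\nu_i(t)<\infty$ for $t\ne*$ such that, uniformly over cubes of side $L\to\infty$,
$$\begin{aligned}\mathrm{Prob}\{F_i\text{ has label }t\}&\le e^{-(\nu_i(t)-o(1))L^d},\\ \mathrm{Prob}\{F_i\text{ shows }t\}&\ge e^{-(\nu_i(t)+o(1))L^d},\\ \mathrm{Prob}\{F_i\text{ shows }*\}&\to1.\end{aligned}\tag{2}$$

**Proposition 1** *Let $\epsilon,\gamma,a_1,a_2\in(0,1)$ satisfy*
$$\epsilon_0:=\max(1-a_1,\ a_2^{-1}-1)<\epsilon,\qquad a_i^d\,\nu_{i'}(t)<\gamma\,\nu_i(t)\tag{3}$$
*for all $i$ and $t\neq *$. For every large integer $L$ there are sets $\Omega_1,\Omega_2$ of probability one with the following property. For $f_1\in\Omega_1$ and $f_2\in\Omega_2$ there is $A$ such that, for every $N$, some $\tau$ satisfies $\|\nabla\tau\|_\infty\le\epsilon$, $|\tau(x)|\le A(1+|x|)^\gamma$, and the alternative below.*

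*Let $|x_1|\le N$ and $x_2=T(x_1)$, and let $Q_i\ni x_i$ be cubes of the grid $L\mathbf Z^d$. Then either*

*(a) $f_1$ on $Q_1$ and $f_2$ on $Q_2$ both have label $*$; or*

*(b) for some $i$, the map $T_i$ has the form $a_ix+b$ on $Q_i$, and $f_{i'}$ shows on $T_i(Q_i)$ the label of $f_i$ on $Q_i$.*

## 3. RECURSIVE DEFECT TREES

A rare configuration is followed across scales until the other signal contains a counterpart nearby. Its cost measures how improbable this counterpart still is. In Sections 3 and 4, distances use the maximum norm, while $\|\nabla\tau\|_\infty$ remains Euclidean.

### 3.1 Scales

By (3), we can choose $m$, then $\beta>0$ and $0<\delta<1/2$, so that
$$m\,a_i^d\nu_{i'}(t)<\nu_i(t),\qquad 1/\gamma<1+\beta/d<(1-2\delta)m.\tag{4}$$
Levels are indexed by $j\ge j_0$. We first take $j_0$ large, and then $L$ large. The constants in $C$, $O(\cdot)$ and $\gtrsim$ do not depend on $j$, $j_0$ or $L$. Put $k=2\cdot3^d$ and
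$$\ell_j=2^{j^2},\qquad L_{j_0}=L,\qquad L_{j+1}=\ell_jL_j,$$
$$\rho_j=4^{-j}L_{j+1},\qquad\sigma_j=2^{-j}L_{j+1},\qquad M_j=L_{j+1}/(10k).$$
Thus $L_j\ll\rho_j\ll\sigma_j\ll M_j$, and any exponential in $j$ is $\ell_j^{o(1)}$. We also put
$$\theta_j=(1-\delta)d\log\ell_j,\qquad g_j=(1-2\delta)d\log\ell_j,\qquad m_j=(1+2^{-j})m,$$
$$q_{j_0}=\ell_{j_0}^{-3d-\beta},\qquad q_{j+1}=\ell_j^{-\beta}q_j.$$
Then $q_j$ is proportional to $L_j^{-\beta}$. Since $\ell_{j+1}=\ell_j^{1+o(1)}$, induction gives
$$q_j\le\ell_j^{-3d-\beta},\qquad\log(1/q_j)=O(j^3).\tag{5}$$

A *$j$-cell* is a cube of the grid $L_j\mathbf Z^d$. We identify it with its center $c$, and write $[c]$ for the cube. Each $(j+1)$-cell is divided into *blocks* of side $\rho_j$. Each block is divided into cubes of side $16L_j$, whose centers are its *trial points*. Finally, fix a set $\Sigma_j$ of $\lceil e^{g_j}\rceil$ vectors of $16L_j\mathbf Z^d$, all of norm at most $\rho_j$.

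### 3.2 Bad Cells and Acceptance

For both fields, we define in turn the bad $j$-cells, acceptance at level $j$, the rich blocks, and then the bad $(j+1)$-cells. A bad cell carries a *tree*, which determines a *cost* $u\ge1$. The other cells are good.

**First level.** A $j_0$-cell of $F_i$ is bad if its label $t$ is not $*$. Its tree is one node marked $t$. Its cost is $1-\log P$, where $P$ is the infimum, over cubes of side $a_iL$, of the probability that $F_{i'}$ shows $t$.

**Next levels.** Join two bad $j$-cells of the same field if their centers are within $M_j$. A connected component is *small* if it has at most $k$ cells, and *large* otherwise. A cell alone in its component is *single*. A bad cell is *easy* if it is single and $u\le\theta_j$, and it is *hard* otherwise.

Each hard cell is the *child* of one $(j+1)$-cell. In a small component, the parent is the cell containing the lexicographically first member of the component. In a large component, it is the cell containing the child. A child is within $0.6L_{j+1}$ of its parent.

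A $(j+1)$-cell $c'$ is bad if it has a child, or if it is poor as defined below. Its tree lists its children, with their offsets from $c'$, their trees, and whether they are single. Its cost is
$$u(c')=1+\sum_{c\text{ child of }c'}\big(u(c)-g_j\mathbf 1_{c\text{ single}}\big).\tag{6}$$
A single child has $u(c)>\theta_j$, so every term of the sum is at least $\delta u(c)$.

**Patterns.** A *pattern* $D$ of $F_i$ at level $j$ is a finite set of $j$-cells with trees, which are simultaneously bad with these trees in some configuration. Its cost $u(D)$ is the sum of their costs. It is *placed* by a map $h(x)=a_ix+b$, with $b\in\mathbf R^d$, in the other field $F_{i'}$, which is called its *host*. The points within $2L_j$, $4L_j$ and $5L_j$ of the finite set $h(D)$ form respectively the *core*, the *zone* and the *window* of $(D,h)$.

**Acceptance.** For the host to *accept* a placed pattern $(D,h)$ of level $j$, we always require:

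- **(A0)** Every host $j$-cell centered outside the core has probability at most $\sqrt{q_j}$ of being bad, conditionally on the host samples in the window.

At level $j_0$ we also require:

- **(A1)** For every cell $c$ with $h([c])$ inside the zone, the host shows on $h([c])$ the label of $c$ if $c\in D$, and shows $*$ otherwise.

For a pattern $D$ of level $j+1$, let $D_0$ be the set of its children that are not single. A choice of $s_c\in\Sigma_j$ for every single child $c$ defines the *subpatterns* $(\{c\},h+s_c)$, together with $(D_0,h)$ if $D_0\ne\emptyset$. Besides (A0) at level $j+1$, we require that for some such choice:

- **(A2)** The host accepts all the subpatterns.
- **(A3)** Every bad host $j$-cell centered in the zone is centered in the core of a subpattern.
- **(A4)** Every host block inside the zone, at distance at least $\sigma_j$ from $h(c)$ for all children $c$, is rich.

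**Rich blocks.** Acceptance of a one-cell pattern depends only on its tree and on the point $h(c)$. A block of $F_{i'}$ is *rich* if every possible level $j$ tree of $F_i$ with cost at most $\theta_j$ is accepted at one of its trial points. A $(j+1)$-cell is *poor* if one of its blocks is not rich.

These definitions are local. By induction, the status and the tree of a $j$-cell depend only on the samples within $L_j$ of its center. Indeed, the children of a $(j+1)$-cell are determined within the radius $L_{j+1}/2+2kM_j+L_j\le L_{j+1}$. Likewise, acceptance depends only on the samples in the window, and richness only on the samples in the block. Distinct cells are therefore poor independently.

### 3.3 Probability Estimates

We use the Lovász local lemma in the following form [9, Chapter 5]. Suppose that each of $n$ events is independent of the family of all but at most $\Delta\ge1$ of the others, and has probability at most $1/(e(\Delta+1))$. Then none of them occurs with probability at least $2^{-n}$.

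**Lemma 1** *For both fields and all $j\ge j_0$:*

*(i) Every finite set $H$ of $j$-cells satisfies*
$$E\Big\{\prod_{c\in H}\mathbf 1_{c\text{ bad}}\,e^{m_ju(c)}\Big\}\le q_j^{|H|}.$$

*(ii) Every placed pattern $(D,h)$ of level $j$ is accepted with probability at least $e^{-u(D)}$.*

*(iii) A $(j+1)$-cell is poor with probability at most $\pi_j=\exp(-\ell_j^{d\delta/2})$.*

*Proof.* We argue by induction on $j$. Note that (i) bounds the probability of a bad cell by $q_j$. By Markov's inequality, a given cell then violates (A0) with probability at most $\sqrt{q_j}$. This violation depends only on the samples within $L_j$ of its center, and cannot occur farther than $6L_j$ from $h(D)$.

**Initialization.** The $j_0$-cells are independent. By (2) and (4), each factor in (i) has an expectation that tends to 0 as $L\to\infty$. This proves (i).

With probability at least $e^{|D|-u(D)}$, the host shows the required labels on the disjoint cubes $h([c])$, $c\in D$. Condition on any such samples. The remaining ways to violate (A0) or (A1) do not involve them, and have arbitrarily small probability. Assign each violation to a nearest point of $h(D)$, and take unions. We obtain $|D|$ events of arbitrarily small probability, with $\Delta=O(1)$. The local lemma gives (ii).

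**From (ii) to (iii).** By (6) and induction, a level $j$ tree of cost $u$ has at most $\delta^{-(j-j_0)}u$ nodes. There are at most $4^n$ plane trees with at most $n$ nodes, and each node has at most $2|\Lambda|(3\ell_j)^d$ markings. The number of trees of cost at most $\theta_j$ is thus at most $\exp(\ell_j^{o(1)})$.

A block has $\ell_j^{d-o(1)}$ trial points, whose windows are disjoint. Each accepts a given such tree with probability at least $\ell_j^{-d(1-\delta)}$. They all fail with probability at most $\exp(-\ell_j^{d\delta-o(1)})$. A union bound over trees and blocks gives (iii).

**Statement (i) at level $j+1$.** Suppose that all cells of a set $B$ of $(j+1)$-cells are bad. Split $B$ into three parts:

- $B_1$ contains the cells with exactly one child, which is single;
- $B_2$ contains the other cells with children;
- $B_3$ contains the cells without children, which are poor.

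Let $H_1$ be the set of children of $B_1$. It has at most $\ell_j^{d|B_1|}$ possible values. Let $V$ be the set of $j$-cells in the concentric triples of the cubes of $B_2$, so that $|V|\le(3\ell_j)^d|B_2|$. Let $H_2\subset V$ consist of the children of $B_2$ and of all cells of $V$ in large components. It is disjoint from $H_1$.

We claim that $|H_2|\ge2|B_2|$. A cell of $B_2$ with no child in a large component has at least two children in small components, and these belong to no other parent. A cell with a child in a large component has at least $k$ cells of that component in its triple. Each of them lies in $3^d$ triples, and $k=2\cdot3^d$. This proves the claim.

By (6),
$$\sum_{c'\in B}u(c')\le|B|-g_j|B_1|+\sum_{c\in H_1\cup H_2}u(c).$$
Write $m_{j+1}/m_j=1-e_j$, where $2^{-j-2}\le e_j\le2^{-j}$. By (5), $q_j^{1-e_j}\le2q_j$. For fixed sets $H=H_1\cup H_2$ and $B_3$, Hölder's inequality gives
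$$E\Big\{\mathbf 1_{B_3\text{ poor}}\prod_{c\in H}\mathbf 1_{c\text{ bad}}\,e^{m_{j+1}u(c)}\Big\}\le(2q_j)^{|H|}\,\pi_j^{e_j|B_3|}.$$
With $y=2q_j(3\ell_j)^d\le1$, we have
$$\sum_{H_2\subset V,\ |H_2|\ge2|B_2|}(2q_j)^{|H_2|}\le y^{2|B_2|}(1+2q_j/y)^{|V|}\le(ey^2)^{|B_2|}.$$
Summing over $H_1$, $H_2$ and the partitions of $B$ bounds the required expectation by
$$\Big[C\big(q_j\,\ell_j^{\,d-(1-2\delta)md}+q_j^2\,\ell_j^{2d}+\pi_j^{e_j}\big)\Big]^{|B|}.$$
By (4) and (5), each of the three terms is $o(q_j\ell_j^{-\beta})=o(q_{j+1})$.

**Statement (ii) at level $j+1$.** Consider the windows of $(D_0,h)$ and of all $(\{c\},h+s)$, where $c$ is a single child and $s\in\Sigma_j$. They are at least $6L_j$ apart, so the corresponding acceptance events are independent. They all lie within $L_{j+1}$ of $h(D)$.

Using an independent auxiliary coin for each pair $(c,s)$, thin the acceptance of $(\{c\},h+s)$ to an event $\mathcal E_{c,s}$ of probability exactly $e^{-u(c)}$. Fix a choice $(s_c)$. With probability at least $\exp(-\sum_{\text{children}}u(c))$, the host accepts $(D_0,h)$ and all the $\mathcal E_{c,s_c}$ occur. Condition on any samples in the chosen windows, and any values of their coins, for which this happens. The other variables remain independent. We wish to avoid the following events.

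1. An event $\mathcal E_{c,s}$ occurs with $s\ne s_c$. For each $c$ this has probability at most $|\Sigma_j|e^{-\theta_j}\le2\ell_j^{-d\delta}$. Each parent has $O(1)$ single children.
2. A $j$-cell violates (A3). The samples on which it depends meet at most one chosen window. By (A0) for that subpattern, or by (i), the conditional probability is at most $\sqrt{q_j}\le\ell_j^{-3d/2}$. There are $O(\ell_j^d)$ such cells near each point of $h(D)$.
3. A block violates (A4). It is disjoint from the chosen windows, so the probability is at most $\pi_j$. There are $O(4^{jd})$ blocks near each point of $h(D)$.
4. A $(j+1)$-cell violates (A0). Being centered outside the core, it does not depend on the chosen windows. The probability is at most $\sqrt{q_{j+1}}$, and there are $O(1)$ such cells near each point of $h(D)$.

Each event depends on variables within $7L_{j+1}$ of a point of $h(D)$, where a coin is located at its window. Assign the event to that point, and take unions. This gives $|D|$ events of probability $o(1)$, with $\Delta=O(1)$. They are all avoided with conditional probability at least $e^{-|D|}$, and $(D,h)$ is then accepted.

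Since the events in item 1 are avoided, different choices of $(s_c)$ give disjoint events. Summing over these choices gains a factor $|\Sigma_j|\ge e^{g_j}$ for each single child. By (6), the total is at least $e^{-u(D)}$. $\square$

## 4. COARSE TO FINE DEFORMATION

This section constructs the deformation for two fixed signals. At each level, the counterparts reserved at coarser scales are kept, and new ones are found for the easy cells.

### 4.1 Refinement

The *territory* of a placed pattern $(D,h)$ of $f_i$ is the set of pairs $(x_1,x_2)$ such that $x_{i'}=h(x_i)$ lies in its window. Given $T$, the *position* of a cell is $z(c)=c$ for $f_1$ and $z(c)=T^{-1}(c)$ for $f_2$.

A *$j$-alignment of radius $r$* consists of a map $T=\mathrm{Id}-\tau$ and a finite family of accepted placed patterns of level $j$. Each pattern is made of actual bad cells of $f_1$ or of $f_2$, with their trees. We require that:

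- the territories are disjoint subsets of the graph of $T$;
- every bad $j$-cell with $|z(c)|\le r$ is either *active*, meaning that it belongs to a pattern of the family, or *passive*, meaning that it is centered in the core of a pattern of the family hosted by its own signal.

**Lemma 2** *Let $T$ be a $(j+1)$-alignment of radius $r$, with $\|\nabla\tau\|_\infty\le\lambda$ and $\epsilon_0\le\lambda\le\epsilon$. There is a $j$-alignment $\tilde T$ of radius $r-CL_{j+1}$ with*
$$\|\nabla\tilde\tau\|_\infty\le\lambda+C2^{-j},\qquad\|\tilde T-T\|_\infty\le CL_{j+1}.$$
*Moreover $\tilde T=T$ at all points at distance at least $2L_{j+1}$ from the positions, under $T$, of all bad $j$-cells.*

*Proof.* Both $T$ and $T^{-1}$ are $K$-Lipschitz for the maximum norm, with $K=\sqrt d/(1-\epsilon)$. Positions refer to $T$.

**Inherited patterns.** Replace each pattern by the subpatterns that witness its acceptance. Consider a bad $j$-cell with $|z(c)|\le r-2KL_{j+1}$. If it is centered in a zone hosted by its signal, it becomes passive by (A3). Suppose it is not. If it is hard, its parent is bad, lies within the radius $r$, and cannot be passive. The parent is thus active, and the cell belongs to a subpattern. The remaining cells are easy, and we call them *free*.

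**Separation.** The new active cells will be the children of the old patterns and the free cells. If two of them belong to the same signal and one is single, their positions are at least $M_j/K$ apart.

Now let $e$ be a child of a pattern $(D,h)$ of $f_i$, and let $c$ be a new active cell of $f_{i'}$. Then $c$ is outside the zone of $(D,h)$. This holds by definition if $c$ is free, and by disjointness of territories if $c$ is a child. Since $T_i(e)=h(e)$ is within $L_{j+1}$ of $h(D)$, we get $|z(c)-z(e)|\gtrsim L_{j+1}$.

It remains to consider free cells $c_1$ of $f_1$ and $c_2$ of $f_2$. Call them a *couple* if $|z(c_1)-z(c_2)|<M_j/(2K)$. A free cell belongs to at most one couple. Give both members of a couple the same vector $s\in\{0,(2\sigma_j,0,\dots,0)\}$, chosen so that
$$|T(c_1)+s-c_2|\ge\sigma_j.\tag{7}$$
Give $s=0$ to the other free cells.

**Counterparts of free cells.** The *target* of a free cell $c$ is $T(c)+s$ if it belongs to $f_1$, and $T^{-1}(c-s)$ if it belongs to $f_2$. For a cell of $f_i$, the target is within $O(\sigma_j)$ of $T_i(c)$.

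We claim that the block of $f_{i'}$ containing the target is rich. Let $c'$ be the $(j+1)$-cell containing this block. Its position is within the radius $r$, so there are three cases.

- If $c'$ is good, the block is rich.
- If $c'$ is active in $(D,h)$, then $T_i(c)$ is within $L_{j+1}$ of $D$. Hence $c=h(T_i(c))$ lies in the zone of $(D,h)$, which is impossible for a free cell.
- If $c'$ is passive for $(D,h)$, the block lies in the zone. Each child $e$ of $D$ satisfies $h(e)=T_i(e)$ and $|e-c|>M_j$. The block is thus at distance at least $M_j/K-O(\sigma_j)\ge\sigma_j$ from $h(e)$, and (A4) applies.

Place $\{c\}$ at a trial point of this block which accepts its tree, and add it to the family.

**The new map.** Each new active cell $c$ prescribes $\tilde T$ on a cube $W_c$, namely the first projection of its part of the territory. This cube has side $O(L_j)$ and lies within $O(\sigma_j)$ of $z(c)$. On $W_c$, the map $\tilde T$ is a homothety of ratio $a_1$ or $1/a_2$, so $\tilde\tau$ is $\epsilon_0$-Lipschitz there. On this cube,
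$$\tilde T-T=\begin{cases}0&\text{for a child that is not single,}\\ O(\rho_j)&\text{for a single child,}\\ s+O(\rho_j)&\text{for a free cell.}\end{cases}$$
We also prescribe $\tilde T=T$ on the set $W_\infty$ of points at distance at least $2L_{j+1}$ from all positions of new active cells.

Any two of these sets fall under one of three cases.

- The difference $\tilde T-T$ vanishes on both.
- They are at distance $\gtrsim L_{j+1}$, and $\tilde T-T=O(\sigma_j)$ on both.
- They come from a couple. By (7) they are at distance $\gtrsim\sigma_j$, and $\tilde T-T$ varies by $O(\rho_j)$ over their union.

Since $\sigma_j/L_{j+1}=\rho_j/\sigma_j=2^{-j}$, the prescribed $\tilde\tau$ is well defined and $(\lambda+C2^{-j})$-Lipschitz. By Kirszbraun's theorem [10], a Lipschitz map from a subset of $\mathbf R^d$ to $\mathbf R^d$ extends to $\mathbf R^d$ with the same Euclidean constant. This defines $\tilde T$.

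Every point outside $W_\infty$ is within $3L_{j+1}$ of some $W_c$, so $\|\tilde T-T\|_\infty\le CL_{j+1}$. Positions therefore move by $O(L_{j+1})$, which gives the stated radius. The territory of each $(D_0,h)$ lies in that of its parent pattern, and each cube $W_c$ of a single cell is disjoint from all the others. The new territories are thus disjoint. $\square$

### 4.2 Proof of Proposition 1

Put $r_j=L_{j+1}^{1/\gamma}$. As $j\to\infty$ we have $L_{j+1}=L_j^{1+o(1)}$. By Lemma 1, the probability that $F_i$ has a bad $j$-cell within $3r_j$ of the origin is at most $L_j^{d/\gamma-d-\beta+o(1)}$. By (4) this is summable. Let $\Omega_i$ be the set of signals for which this happens only finitely often. It has probability one.

Fix $f_1\in\Omega_1$ and $f_2\in\Omega_2$, and choose $j_1$ such that neither has such a cell for $j\ge j_1$. For any $j^*\ge j_1$, the identity with the empty family is a $j^*$-alignment of radius $3r_{j^*}$. Lemma 2 produces alignments $T^{(j)}$ down to $j=j_0$. It applies at every step, because $\epsilon_0+C\sum_{j\ge j_0}2^{-j}\le\epsilon$. The final radius is at least $3r_{j^*}-2CL_{j^*}$, which tends to infinity with $j^*$.

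For $j_1\le j\le j^*$, downward induction shows that $T^{(j)}$ is the identity on $\{|x|\le r_j\}$. Indeed, $T^{(j+1)}$ is the identity up to the radius $r_{j+1}\ge3r_j$, so all positions of bad $j$-cells lie beyond $3r_j$. The last assertion of Lemma 2 then applies. The final map $T=T^{(j_0)}$ therefore satisfies $|\tau(x)|\le2CL_j$ for $|x|\le r_j$ and every $j\ge j_1$. If $r_{j-1}<|x|$ then $L_j<|x|^\gamma$. This gives the growth bound, with $A$ independent of $j^*$.

Given $N$, take $j^*$ large, and let $Q_i=[c_i]$ be as in the proposition. If both cells are good, (a) holds. If one is active, (A1) gives (b). Otherwise some $c_{i'}$ is passive, for a pattern $(D,h)$ of $f_i$, and $c_i$ is not active. Then $x_{i'}$ is within $2.5L$ of $h(D)$, so $x_{i'}=h(x_i)$. The cube $h(Q_i)$ lies in the zone, and $T_i=h$ on $Q_i$. The cell $c_i$ cannot be passive, since territories are disjoint. It is thus good, and (A1) again gives (b). $\square$

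## 5. PROOFS OF THE THEOREMS

Each existence statement follows from a choice of labels. The converse follows by examining the largest holes.

### 5.1 Level Sets

*Proof of Theorem 1 (i).* Label a cube by the set $S$ of nonzero values missing from it, with $*=\emptyset$. A cube shows exactly its own label. A cube with $n$ samples has label $S$ with probability at most $e^{-n\nu_i(S)}$. For large $n$ this probability is at least a constant times $e^{-n\nu_i(S)}$, as is seen by prescribing one sample for each value outside $S$. Hence (2) holds. Since $\gamma>\gamma^*(\epsilon)$, condition (3) holds for $a_1$ slightly above $1-\epsilon$ and $a_2$ slightly above $(1+\epsilon)^{-1}$.

Apply Proposition 1. Suppose that $f_1[n]=v\ne0$ with $|n|\le N$, and take $x_1=n$.

- In case (a), $f_2$ takes the value $v$ in $Q_2$.
- In case (b) with $i=1$, it takes this value in $T(Q_1)$.
- In case (b) with $i=2$, the cube $T^{-1}(Q_2)$ contains $n$ and has the same label as $Q_2$, so $f_2$ takes the value $v$ in $Q_2$.

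In all cases $v$ occurs in $f_2$ within Euclidean distance $\sqrt d\,L$ of $T(n)$. The same argument applies with the two signals exchanged. Let $N\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the maps $T$ converges locally uniformly, and so do their inverses. The limit satisfies (1) and matches $f_1$ to $f_2$ with error $R=2\sqrt d\,L$. $\square$

*Proof of Theorem 1 (ii).* Put $b_1=1-\epsilon$ and $b_2=(1+\epsilon)^{-1}$. Choose $i$ and $S$ with $\gamma^*(\epsilon)=b_i^d\nu_{i'}(S)/\nu_i(S)$, and $0<\eta<1$ with $\gamma+\eta<(1-\eta)^{d+1}\gamma^*(\epsilon)$. For dyadic $N$, let $r$ be the radius of a Euclidean ball of volume $(1-\eta)d\log N/\nu_i(S)$.

The cube $[0,N]^d$ contains $N^{d-o(1)}$ disjoint balls of radius $r$. In each of them, $F_i$ avoids $S$ with probability $N^{-(1-\eta)d+o(1)}$. Almost surely, for all large $N$, this happens in one of them. Let $x_N$ be the center of the first such ball, or 0 if there is none. It is independent of $F_{i'}$.

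Suppose that a matching satisfying (1) exists. Then $F_{i'}$ avoids $S$ in the ball of radius $b_ir-O(1)$ around $T_i(x_N)$, and $|T_i(x_N)-x_N|=O(N^\gamma)$. For all large $N$, it follows that $F_{i'}$ avoids $S$ in a ball of radius $(1-\eta)b_ir$ centered at a lattice point within $N^{\gamma+\eta}$ of $x_N$. This last event involves neither $\tau$ nor the error, and its probability is at most
$$N^{\,d(\gamma+\eta)-d(1-\eta)^{d+1}\gamma^*(\epsilon)+o(1)}.$$
By the Borel–Cantelli lemma it occurs only finitely often, almost surely. $\square$

*Proof of Corollary 1.* Let $F_1$ and $F_2$ indicate the unit cubes occupied by $X$ and $Y$. They are Bernoulli noises with the same law. Theorem 1 gives $T$ such that $T(X)$ and $Y$ are within a deterministic Hausdorff distance $R'$. Let $\varphi(x)$ be a point of $Y$ nearest to $T(x)$, and take $C=2R'$. Different intensities reduce to this case by a dilation. A Bernoulli subset of $\mathbf Z^d$ can be realized as the set of unit cubes occupied by a Poisson process, and is then at bounded distance from it. $\square$

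### 5.2 Interferences

*Proof of Theorem 2.* The functions $U_\alpha f$ are bounded uniformly over all realizations. By approximation in $\mathbf L^1$, we may thus suppose that $\psi_0$ is $\mathbf C^1$ with compact support. We may also decrease $\epsilon$. Below, the implied constants depend only on $d$, $\psi_0$ and this uniform bound.

Fix $\eta>0$. Truncating the wavelets to large compact supports changes $U_\alpha f$ uniformly by at most $\eta$. For a large integer $B$, the mean of $U_\alpha f$ over a cube of the grid $B\mathbf Z^d$ is therefore within $2\eta$ of a function of the samples in that cube. Let $G_i$ be the resulting step function for $f_i$. For large $J$,
$$\|I_Jf_i(\cdot,\alpha)-G_i\star\psi_{J,0}\|_\infty=O(\eta).\tag{8}$$
The configurations in these cubes form a finite-valued white noise with some law $\mu$, of which $G_i$ is a pointwise function. We work with this noise, taking $B$ as the unit of length.

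Partition the probability vectors on its alphabet into finitely many classes of $\ell^1$ diameter at most $\eta$, one of which is a neighborhood of $\mu$. Divide each cube into $w^d$ equal tiles. Its label lists the classes of the histograms of its tiles, and it is $*$ when all are the class of $\mu$. A cube shows a label if each histogram is within $\eta$ of the listed class.

By Sanov's theorem [11, Section 2.1], the histogram of $n$ samples lies in a class $P$ with probability at most $e^{-n(I(P)-o(1))}$, and within $\eta$ of $P$ with probability at least $e^{-n(I(P)+o(1))}$. Here $I(P)$ is the infimum over $P$ of the relative entropy with respect to $\mu$. Hence (2) holds with $\nu_1(t)=\nu_2(t)$ equal to the average of $I$ over the classes listed in $t$. Apply Proposition 1 with $a_1=a_2=a\in((1+\epsilon)^{-1},1)$ and $a^d<\gamma<1$.

Let $\chi$ be the normalized indicator of a centered cube of side $L/\sqrt w$. Suppose that $x_1$ and $x_2=T(x_1)$ are farther than $2L/\sqrt w$ from the boundaries of $Q_1$ and $Q_2$. For large $L$,
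$$|G_1\star\chi(x_1)-G_2\star\chi(x_2)|=O(\eta+\epsilon+w^{-1/2}).\tag{9}$$
Indeed, replacing $G_i$ by its means over tiles changes these averages by $O(w^{-1/2})$. In case (a), all tile means are within $O(\eta)$ of the expectation. In case (b), corresponding tile means differ by $O(\eta)$, and dilating the averaging cube by $a$ costs $O(\epsilon)$.

The excluded points $x_1$ occupy a proportion $O(w^{-1/2})$ of any ball of radius at least $L$. For fixed $x$ and $J$, and for large $N$, integrate (9) against $\psi_{J,0}(x-x_1)$. In the second term, change the variable to $x_2$. The Jacobian is $1+O(\epsilon)$, and replacing $\psi_{J,0}(x-x_1)$ by $\psi_{J,0}(T(x)-x_2)$ costs $O(\epsilon)$. Removing $\chi$ costs an error that tends to 0 as $J\to\infty$, uniformly. With (8), this gives for all $J\ge J_0$
$$|I_Jf_1(x,\alpha)-I_Jf_2(T(x),\alpha)|=O(\eta+\epsilon+w^{-1/2}).$$
The right side is at most $\kappa$ for small $\eta$ and $\epsilon$ and large $w$. The labels do not depend on $\alpha$, so one map serves the whole family. The bound passes to a locally uniform limit of the maps $T$ as $N\to\infty$, and then holds for all $x$. $\square$
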